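\documentclass[a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem*{theorem*}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\defeq}{\vcentcolon=}
\newcommand{\ket}[1]{\lvert{#1}\rangle}
\newcommand{\bra}[1]{\langle{#1}\rvert}
\newcommand{\proj}[1]{\ket{#1}\bra{#1}}
\newcommand{\code}[1]{\langle{#1}\rangle}
\newcommand{\x}{\otimes}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Sym}{\mathrm{S}}
\newcommand{\UU}{\mathrm{U}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
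\newcommand{\cL}{\mathcal{L}}
\newcommand{\Fall}{\mathcal{F}_d}
\newcommand{\FU}{\mathcal{F}^{\mathrm{U}}_d}
\newcommand{\FGT}{\mathcal{F}^{\mathrm{GT}}_d}
\newcommand{\LS}{\mathsf{L}}
\newcommand{\In}{\mathsf{In}}
\newcommand{\Out}{\mathsf{Out}}
\newcommand{\Work}{\mathsf{Work}}
\newcommand{\Pos}{\mathsf{Pos}}
\newcommand{\St}{\mathsf{State}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rot}{rot}
\DeclareMathOperator{\nxt}{next}
\DeclareMathOperator{\Next}{Next}
\DeclareMathOperator{\Tab}{Tab}
\DeclareMathOperator{\sh}{sh}
\DeclareMathOperator{\out}{out}

\title[Factorial lower bounds for unitary-equivariant programs]{Factorial lower bounds for linear programming with unitary-equivariant constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Grinko and Ozols reduced unitary-equivariant semidefinite programs on $p+q$ qudits with Gelfand--Tsetlin symmetry to linear programs whose size is controlled by $N=(p+q)!$ instead of the local dimension $d$.
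We show that the factorial is unavoidable when partial trace constraints are allowed and exact answers are required.
For every $\epsilon>0$ and all large $p+q$, we construct programs of polynomial length, with a bounded number of constraints and coefficients independent of $d$, that give three lower bounds in the range $d\geq p+q$.
A linear description of the feasible region can require $N^{1/2-\epsilon}$ inequalities, even with auxiliary variables.
Feasibility can change for the first time at a dimension beyond $2^{N^{1/2-\epsilon}}$.
Finally, no deterministic multitape Turing machine decides feasibility in time $N^{1/2-\epsilon}$ times a polynomial in the input length.
All three bounds are unconditional, and the exponent $1/2$ is optimal in the first two.
Without Gelfand--Tsetlin symmetry, the total block size $N^{1/2+o(1)}$ of the known semidefinite reduction is likewise optimal in the exponent, and the critical dimension can exceed $2^{2^{N^{1/2-\epsilon}}}$.
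The main ingredient is a way of using square Young tableaux as memory registers that are read by Jucys--Murphy elements and erased by partial traces.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

A symmetry reduction trades a large optimization problem for a smaller one.
Once such a reduction has been found, one would like to know whether the smaller problem still contains redundancy that a better method could remove.
We answer this question for two reductions that exploit the unitary symmetry of many-qudit systems.

\subsection{Optimization under unitary equivariance}

Many tasks in quantum information, such as cloning and the transformation of black-box unitaries, lead to a semidefinite program (SDP) for a matrix $X$ that commutes with $U^{\x p}\x\bar U^{\x q}$ for all $U\in\UU(d)$.
Throughout the paper we write
\begin{equation}
  n\defeq p+q,\qquad N\defeq n!.
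\end{equation}
Grinko and Ozols \cite{GO} studied such programs with trace and partial trace constraints, specified by sparse combinations of walled Brauer diagrams.
If $X$ is also diagonal in the Gelfand--Tsetlin basis, they obtain an equivalent linear program (LP) in time polynomial in $N$ and the input length.
Grinko, Burchardt and Ozols \cite{GBO} later removed the diagonality assumption, obtaining a block-diagonal SDP.
The number of LP variables and the total size of the SDP blocks both equal the number of paths in a Bratteli diagram, which is at most $N^{1/2+o(1)}$.

Both methods are limited to small $n$ by the factorial.
It is not obvious that this cost is inherent, because a sparse input mentions only polynomially many of the $N$ diagrams.
Grinko and Ozols also propose, among their open problems, to keep $d$ symbolic and extract the behaviour as $d\to\infty$.
This raises the question of where the asymptotic regime begins.
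The Bratteli diagram stops changing at $d=n$, and some problems with this symmetry, such as entanglement detection in Werner states, admit a dimension-free treatment \cite{HKMV}.

\subsection{Earlier hardness results}

Cubitt and Montanaro \cite{CM} proved that estimating the ground energy of weighted Heisenberg models is QMA-complete, and this is a unitary-equivariant SDP with $d=2$.
Without symmetry, Ito, Kobayashi and Watrous \cite{IKW} showed that the succinct LPs and SDPs describing no-signalling provers and quantum interactive proofs are EXP-hard to solve exactly.
De Loera and Onn \cite{DO} showed that every rational polytope can be represented by nonnegative tables with prescribed line sums.
The hardness of periodically specified problems was studied in \cite{Orlin,MHRS}.

We use ideas from these works, but they do not imply a factorial bound.
For fixed $d$ the entire matrix $X$ has only $d^{2n}=N^{o(1)}$ entries, so a construction on qubits cannot suffice.
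Moreover, a Gelfand--Tsetlin diagonal matrix does not behave like a classical table: tracing out a system in the middle usually destroys diagonality.

\subsection{Summary of our main results}

Call a program \emph{short} if it has length $\poly(n)$ and $O(1)$ trace and partial trace constraints, whose data are rational combinations of diagrams with coefficients independent of $d$.
The implied constants may depend on $\epsilon$.

\begin{theorem*}[Informal]
Fix $\epsilon>0$, let $n=p+q$ be large, and consider dimensions $d\geq n$.
Under Gelfand--Tsetlin symmetry the following hold.
\begin{enumerate}[(a)]
  \item There is a short program whose feasible region is not an affine image of any polyhedron with fewer than $N^{1/2-\epsilon}$ inequalities.
  \item There is a short program that is feasible exactly for $d\leq d_*$, where $d_*$ is finite and at least $2^{N^{1/2-\epsilon}}$.
  \item Exact feasibility is EXP-complete, and no deterministic multitape Turing machine decides it in time $N^{1/2-\epsilon}$ times a polynomial in the input length.
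\end{enumerate}
Under unitary equivariance alone, \textup{(a)} holds for the size of linear matrix inequalities, \textup{(b)} holds with $d_*\geq2^{2^{N^{1/2-\epsilon}}}$, and the time lower bound in \textup{(c)} persists.
\end{theorem*}

The formal statements are Theorems~\ref{thm:size}, \ref{thm:dimension} and~\ref{thm:time}.
Part (a) shows that the formulations of \cite{GO} and \cite{GBO} have optimal worst-case size up to a factor $N^{o(1)}$, for every split $n=p+q$.
It allows arbitrary real coefficients and unlimited time to find the formulation.
We match part (b) by proving that feasibility of a short Gelfand--Tsetlin program cannot change beyond $d=2^{N^{1/2+o(1)}}$ (Proposition~\ref{prop:upper}).
None of the results relies on a complexity assumption.

\subsection{Intuition}

A Gelfand--Tsetlin basis vector records the order in which a pair of Young diagrams is grown.
Suppose the boxes added during an interval of $b$ systems form a square.
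Then the order in which the square is filled behaves like a classical register: it can be measured on these $b$ systems, and tracing them out leaves no record of it elsewhere.
For $b=4$ this resembles the familiar encoding of a qubit into four spins \cite{KBLW}.
For large $b$ the register has $(b!)^{1/2-o(1)}$ values, so each qudit stores about $\frac12\log_2 b$ bits.
This is the source of the factorial.

We place $K+1$ registers side by side.
The first is scratch space, and the others hold an address for a variable of a very large LP.
A sparse penalty restricts which register values may occur together, while a partial trace constraint equates weights at addresses that differ in one register.
Together they move weight from each address to the next.
Only $O(1/K)$ of the systems are spent on overhead, which gives the exponent $1/2-\epsilon$.
All our lower bounds follow from this simulation (Theorem~\ref{thm:simulation}).

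\subsection{Open problems}

\begin{enumerate}
  \item Our bounds concern exact solutions. What is the cost of solving these programs to inverse-polynomial accuracy?
  \item The time complexity lies between $N^{1/2-\epsilon}$ and $N^{O(1)}$. What is the correct exponent? We also do not prove a matching upper bound for the critical dimension of general unitary-equivariant SDPs.
  \item We do not treat the $\Sym_p\times\Sym_q$ symmetry or the full walled Brauer symmetry of \cite{GO}. What are the optimal formulation sizes in those cases?
  \item Our number of partial trace constraints depends on $\epsilon$. What happens if the only such constraint is trace preservation of a channel?
\end{enumerate}

\subsection{Outline}

Section~\ref{sec:prelim} fixes the model and proves the upper bounds.
Section~\ref{sec:registers} constructs the registers.
Section~\ref{sec:grid} introduces the large LPs that we simulate, and Section~\ref{sec:simulation} carries out the simulation.
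Section~\ref{sec:applications} derives the lower bounds.
The two appendices supply the extra ingredients for semidefinite programs.

\section{Preliminaries}\label{sec:prelim}

We always assume $d\geq n$ and write $V\defeq\CC^d$, $V^{p,q}\defeq V^{\x p}\x V^{*\x q}$ and $[k]\defeq\{1,\dots,k\}$.
The first $p$ systems lie to the left of the \emph{wall} and the others to its right.

\subsection{The Gelfand--Tsetlin basis}

We recall some facts from \cite{GO,GBO}.
The $N$ walled Brauer diagrams act on $V^{p,q}$ as partially transposed permutations.
Since $d\geq n$, they form a basis of the commutant of $\{U^{\x p}\x\bar U^{\x q}\}$, and we identify diagrams with matrices.
Products, traces and partial traces of diagrams are computed by joining strands, with a factor $d$ for each closed loop.

A \emph{path} $T$ is a sequence of pairs $(\lambda^l,\lambda^r)$ of Young diagrams that starts at $(\varnothing,\varnothing)$.
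Each of its first $p$ steps adds a box to $\lambda^l$.
Each of the next $q$ steps adds a box to $\lambda^r$ or removes one from $\lambda^l$.
Mixed Schur--Weyl duality gives
\begin{equation}
  V^{p,q}\cong\bigoplus_\lambda V^\lambda\x U^\lambda .
\end{equation}
Here $U^\lambda$ is an irreducible $\UU(d)$-module, and $V^\lambda$ has an orthonormal basis $\ket T$ indexed by the paths ending at $\lambda$.
Put $\varepsilon_T\defeq\proj T\x I_{U^\lambda}$.
A matrix has \emph{Gelfand--Tsetlin symmetry} if it is a linear combination of these projectors.
For an initial segment $T'$ of a path, let $\varepsilon_{T'}$ be the analogous projector on the corresponding initial systems. Then
\begin{equation}\label{eq:extend}
  \varepsilon_{T'}\x I=\sum_{T\text{ extends }T'}\varepsilon_T.
\end{equation}

The \emph{content} of the box in row $i$ and column $j$ is $j-i$.
Suppose $T$ never removes a box, let $i\neq p$, and let $\delta$ be the content of its $(i+1)$-st box minus that of its $i$-th box.
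Then the transposition $\sigma_i=(i\;\,i+1)$ acts by Young's orthogonal form \cite[Theorem~3.2]{GBO}:
\begin{equation}\label{eq:young}
  \sigma_i\ket T=\frac1\delta\ket T+\sqrt{1-\frac1{\delta^2}}\,\ket{\sigma_iT},
\end{equation}
where $\sigma_iT$ adds these two boxes in the opposite order.

Let $B$ be an interval of $b$ systems on one side of the wall.
Applying the same construction to $B$ alone gives projectors $E^B_t\in\CC\Sym_B$ that sum to the identity.
They are indexed by the set $\Tab_b$ of all standard tableaux with $b$ boxes.
The range of $E^B_t$ on these $b$ systems is an irreducible $\UU(d)$-module.
We identify $t$ with its vector of contents $(t_1,\dots,t_b)\in\ZZ^b$.
With the systems of $B$ numbered $1,\dots,b$, the local Jucys--Murphy elements $J^B_i\defeq\sum_{j<i}(j\;i)$ satisfy \cite{OV}
\begin{equation}\label{eq:JM}
  J^B_iE^B_t=t_iE^B_t.
\end{equation}
We write $\tau_B\defeq J^B_2$ for the swap of the first two systems of $B$.

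\subsection{Input specification}

\begin{definition}
A \emph{diagram program} $\cP$ is a list of constraints
\begin{equation}\label{eq:program}
  \Tr(A_kX)\leq b_k\quad(k\in[m_1]),\qquad
  \Tr_{S_k}(X)=D_k\quad(k\in[m_2]),\qquad X\succeq0.
\end{equation}
Here $b_k\in\mathbb{Q}$, $S_k\subseteq[n]$, and $A_k,D_k$ are self-adjoint rational combinations of diagrams, given by listing their nonzero terms.
Its \emph{length} $L\geq n$ is the number of bits in this description.
\end{definition}

The description does not mention $d$.
For each $d\geq n$ it defines three feasible regions
\begin{equation}
  \FGT\subseteq\FU\subseteq\Fall,
\end{equation}
consisting of the solutions with Gelfand--Tsetlin symmetry, the unitary-equivariant solutions, and all solutions.
These inputs and dimensions lie within the scope of the main theorem of \cite{GO}.
Given two objective matrices $C_1,C_2$, the \emph{shadow} of a region is
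\begin{equation}
  \sh(\mathcal F)\defeq\{(\Tr C_1X,\Tr C_2X):X\in\mathcal F\}\subseteq\RR^2.
\end{equation}

A \emph{linear formulation} of a convex set is a polyhedron that maps affinely onto it.
Its \emph{size} is its number of inequalities.
A \emph{semidefinite formulation} is a set $\{w:A(w)\succeq0\}$ that maps affinely onto it, where $A$ is an affine map into Hermitian matrices.
Its \emph{size} is the order of these matrices.
Linear equations are free in both cases.
Any formulation of a feasible region is also a formulation of its shadow.

\subsection{Upper bounds}

Let $\nu$ denote the number of paths.
Parts (a) and (b) below are essentially contained in \cite{GO,GBO}.

\begin{proposition}\label{prop:upper}
We have $\nu\leq N^{1/2}e^{O(\sqrt n)}$, and every diagram program has the following properties for $d\geq n$.
\begin{enumerate}[(a)]
  \item $\FGT$ has a linear formulation, and $\FU$ has a semidefinite formulation, of size $\nu+m_1$.
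  \item Whether $\FGT$ is empty can be decided in time $\poly(N,L,\log d)$.
  \item The answer in \textup{(b)} is the same for all $d\geq2^{\nu\poly(L)}$.
\end{enumerate}
\end{proposition}

\begin{proof}
There are $e^{O(\sqrt n)}$ endpoints $\lambda$, and $\sum_\lambda(\dim V^\lambda)^2=N$.
The bound on $\nu=\sum_\lambda\dim V^\lambda$ follows by Cauchy--Schwarz.
For (a), write $X=\sum_Tv_T\varepsilon_T$ or $X=\bigoplus_\lambda X_\lambda\x I$.

The interpolation formula of \cite[Section~5]{GO} writes $\varepsilon_T$ as a product of $O(n^2)$ factors $(J_k-c)/(c'-c)$.
Here $J_k$ is a Jucys--Murphy element of the walled Brauer algebra, and $c\neq c'$ are of the form $i$ or $i+d$ with $|i|\leq n$.
Multiplying by the square of the denominator gives a positive multiple $\tilde\varepsilon_T$ of $\varepsilon_T$.
Its diagram coefficients lie in $\ZZ[d]$, with degree $\poly(n)$ and total $\ell^1$-norm $2^{\poly(n)}$.
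Substitute $X=\sum_Tv_T\tilde\varepsilon_T$ into \eqref{eq:program}, compare coefficients of diagrams, and clear denominators.
This gives $\poly(N,L)$ linear constraints on $v\geq0$, whose entries are integer polynomials in $d$ of degree $\poly(n)$ and $\ell^1$-norm $2^{\poly(L)}$.
Polynomial-time linear programming now gives (b).

Since $v\geq0$, the system is feasible if and only if it has a basic feasible solution.
By Cramer's rule, this depends only on the signs of the minors of its augmented matrix.
Each minor is an integer polynomial in $d$ with $\ell^1$-norm at most $(\nu+1)!\,2^{(\nu+1)\poly(L)}=2^{\nu\poly(L)}$.
A nonzero integer polynomial has no real root larger than its $\ell^1$-norm, which proves (c).
\end{proof}

\section{Registers in the Gelfand--Tsetlin basis}\label{sec:registers}

\subsection{Reading and erasing a square}

Let $T$ be a path that never removes a box.
An interval $B$ on one side of the wall is a \emph{register} of $T$ if the boxes added during $B$ form a square.
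For a standard tableau $t$ of this square shape, let $T[t]$ fill the square in the order $t$ and agree with $T$ elsewhere.
This is again a path, since the relative order of a box inside the square and a box outside it is unchanged.

\begin{lemma}\label{lem:register}
Let $B$ be a register of $T$.
\begin{enumerate}[(a)]
  \item $E^B_s\varepsilon_{T[t]}=\delta_{s,t}\,\varepsilon_{T[t]}$ for all $s\in\Tab_{|B|}$.
  \item $\Tr_B\varepsilon_{T[t]}$ does not depend on $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Equation~\eqref{eq:young} involves only differences of contents, and these are unchanged when the square is translated.
Hence the vectors $\ket{T[t]}$ span a copy of the irreducible $\Sym_B$-module of square shape, and they form its Young basis.
This gives (a).

For (b), let $e\in\CC\Sym_B$ be the matrix unit that acts as $\ket{t'}\bra t$ in this module and as zero in all other irreducible modules.
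Then $\varepsilon_{T[t']}=e\,\varepsilon_{T[t]}e^\dagger$ and $e^\dagger e=E^B_t$.
Since $e$ acts only on $B$,
\[
  \Tr_B\varepsilon_{T[t']}=\Tr_B(e^\dagger e\,\varepsilon_{T[t]})=\Tr_B\varepsilon_{T[t]}.\qedhere
\]
\end{proof}

A $2\times2$ register $B$ has two values.
They are distinguished by the eigenvalue of $\tau_B$, so we denote them by $+$ and $-$.

\subsection{A counter with a short description}

Let $b=h^2\leq n$.
A \emph{codeword} is a tableau of the $h\times h$ square that fills the antidiagonals one after another, each in an arbitrary order.
Split the positions $[b]$ into consecutive \emph{layers} of lengths $1,2,\dots,h,\dots,2,1$.
A vector in $\ZZ^b$ is a codeword precisely when each layer lists the contents of the corresponding antidiagonal in some order.
These contents are distinct, so the set $W$ of codewords has size
\begin{equation}\label{eq:R}
  R\defeq h!\prod_{\ell=1}^{h-1}(\ell!)^2=\exp\bigl(\tfrac12b\ln b-O(b)\bigr).
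\end{equation}
Let $o$ be the codeword whose layers are increasing.

\begin{definition}
A \emph{piece} is a set of integer vectors defined by equations, each of which equates an entry to another entry or to an integer of absolute value at most $n$.
A set is \emph{simple} if it is given as a union of $\poly(n)$ pieces.
\end{definition}

Unions and intersections of a bounded number of simple sets are simple.
The next lemma adapts Langdon's enumeration of permutations by rotations \cite{Langdon}.

\begin{lemma}\label{lem:counter}
There are a bijection $\ZZ_R\to W$, $u\mapsto\code u$, with $\code0=o$, and a simple relation $\Next\subseteq\ZZ^b\times\ZZ^b$ such that:
\begin{enumerate}[(a)]
  \item if $(t,t')\in\Next$, then $t\in W$ if and only if $t'\in W$;
  \item $\Next\cap\,W^2=\{(\code u,\code{u+1}):u\in\ZZ_R\}$.
\end{enumerate}
The pieces of $\Next$, and the codewords $\code u$ with $|u|\leq n^2$, can be computed in time $\poly(n)$.
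\end{lemma}

\begin{proof}
Let $\rot_j$ cyclically shift the entries from the start of the layer containing position $j$ up to position $j$.
Let $W_j$ consist of the codewords that agree with $o$ at all positions after $j$, so that $W_0=\{o\}$ and $W_b=W$.
The map $\rot_j$ preserves $W_j$.
Each of its orbits in $W_j$ contains exactly one element of $W_{j-1}$, since exactly one rotation brings $o_j$ to position $j$.

Define permutations $\nxt_j$ of $W_j$ by $\nxt_0(o)\defeq o$ and
\[
  \nxt_j(t)\defeq
  \begin{cases}
    \nxt_{j-1}(\rot_jt)&\text{if }\rot_jt\in W_{j-1},\\
    \rot_jt&\text{otherwise}.
  \end{cases}
\]
Starting at $t\in W_{j-1}$, the map $\nxt_j$ runs through the $\rot_j$-orbit of $t$ and then moves to $\nxt_{j-1}(t)$.
By induction it is a single cycle.
Set $\code u\defeq\nxt_b^u(o)$.

Write $t^{(j)}\defeq\rot_j\rot_{j+1}\cdots\rot_bt$.
Unwinding the recursion, $\nxt_b(t)=t^{(j)}$ for the largest $j$ with $t^{(j)}_j\neq o_j$, and $\nxt_b(t)=t^{(1)}$ if there is no such $j$.
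For each $j\in[b]$ and each integer $v\neq o_j$ with $|v|<h$, take the piece
\[
  t^{(i)}_i=o_i\quad(i>j),\qquad t^{(j)}_j=v,\qquad t'=t^{(j)}.
\]
Take one more piece in which $t^{(i)}_i=o_i$ for all $i$ and $t'=t^{(1)}$.
The union of these pieces satisfies (b).
In each piece $t'$ is obtained from $t$ by permuting entries within layers, which gives (a).
The successor or predecessor of a codeword is found by trying all pieces.
\end{proof}

\section{Grid programs and line sums}\label{sec:grid}

From now on $K\geq2$ is a constant and
\begin{equation}\label{eq:parameters}
  h\defeq\bigl\lfloor\sqrt{n/(K+3)}\bigr\rfloor,\qquad b\defeq h^2,\qquad R=N^{1/(2K+6)+o(1)},
\end{equation}
where the estimate for $R$ follows from \eqref{eq:R}.

\subsection{Grid programs}

The LPs that we simulate repeat a few inequalities over a large torus.

\begin{definition}
A \emph{guard} is a subset of $\ZZ_R^K$ defined by a Boolean combination of conditions $u_k\in\Lambda$, where each $\Lambda$ is a nonempty list of integers from $[-n^2,n^2]$, read modulo $R$.
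A \emph{grid program} $\cG$ has unknown arrays $x_a\colon\ZZ_R^K\to[0,1]$ and \emph{rules}
\begin{equation}\label{eq:rule}
  \sum_i\alpha_i\,x_{a_i}(\pi_iu+s_i)\leq\gamma+\frac{\gamma'}d\qquad\text{for all }u\in G.
\end{equation}
Here $G$ is a guard, $\pi_i$ permutes coordinates, $s_i\in\ZZ^K$, and $\alpha_i,\gamma,\gamma'\in\ZZ$.
Apart from the lists $\Lambda$, the description of $\cG$ must have length bounded independently of $n$.
The \emph{output} of a solution is $(x_1(0),x_2(0))$, and $\out_d(\cG)$ is the set of all outputs.
\end{definition}

\subsection{Line-sum systems}

Let $\Omega\defeq\Tab_b^{K+1}$, with elements $\omega=(\omega_0,\dots,\omega_K)$.
A \emph{table} is a function $y\colon\Omega\to\RR_{\geq0}$.
We write $|y|$ for the sum of its entries.
The \emph{line sum} $\LS_ky$ is obtained by summing over $\omega_k$, and it is a function of the tuple $\omega_{-k}$ of remaining coordinates.

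A \emph{line-sum system} has $r=O(1)$ unknown tables $y_1,\dots,y_r$ and the following constraints:
\begin{enumerate}[(L1)]
  \item each $y_a$ vanishes outside a simple set $Z_a\subseteq\ZZ^{(K+1)b}$;
  \item a bounded number of equations $\sum_{a\in I}\LS_ky_a=\sum_{a\in I'}\LS_ky_a$, each with its own $k$ and its own disjoint sets $I,I'\subseteq[r]$;
  \item $|y_{a_1}|=1$ and $|y_{a_2}|=1/d$ for two designated tables.
\end{enumerate}
Its output is $(|y_{a_3}|,|y_{a_4}|)$ for two further designated tables.

\begin{lemma}\label{lem:linesum}
A grid program can be converted in time $\poly(n)$, independently of $d$, into a line-sum system with the same set of outputs.
There is an integer $\beta=O(1)$ such that every output is attained by tables that are supported on $W^{K+1}$ and have entries at most $\beta$.
\end{lemma}

\begin{proof}
\emph{Normal form.}
We first rewrite $\cG$ using a bounded number of nonnegative arrays and constraints of four kinds:
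\begin{enumerate}[(i)]
  \item $\sum_{a\in I}x_a=\sum_{a\in I'}x_a$, with $I$ and $I'$ disjoint;
  \item $x_{a'}(\phi(u))=x_a(u)$ for all $u$, where $\phi$ increments one coordinate or exchanges two;
  \item each $x_a$ vanishes outside a guard $G_a$;
  \item two arrays with guard $\{0\}$ take the values $1$ and $1/d$ at $0$.
\end{enumerate}
Each term $x_a(\pi u+s)$ becomes a new array after boundedly many uses of (ii), read in either direction.
Integer multiples are sums of distinct copies, which are made by (i).
The value of an array at $0$ is isolated by writing the array as a sum of one array with guard $\{0\}$ and one with the complementary guard.
We do this for the two outputs.
An array that equals its $K$ unit translates is constant, so isolating its value at $0$ and using (iv) provides the constant arrays $1$ and $1/d$.

Finally, treat the bounds $x_a\leq1$ as rules.
Turn each rule \eqref{eq:rule} into an equation by adding a slack array on the left, and on the right a second slack array that vanishes on $G$.
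Moving negative terms to the other side gives the form (i).
Every solution of the normal form restricts to a solution of $\cG$.
Conversely, every solution of $\cG$ extends to one with entries bounded by a constant $\beta$, by taking one of the two slacks to be zero at each point.

\emph{Tables.}
Represent $x_a$ by a table with
\begin{equation}\label{eq:represent}
  x_a(u)=y_a(o,\code{u_1},\dots,\code{u_K}).
\end{equation}
Its set $Z_a$ imposes $\omega_0=o$ together with a simple condition that agrees with $G_a$ on codewords.
To see that such a condition exists, it suffices to treat $u_k\in\Lambda$ and $u_k\notin\Lambda$.
The first is a union of points.
For the second, use one piece for each minimal prefix, with entries in $(-h,h)$, that begins none of the listed codewords.
There are at most $2hb|\Lambda|$ such prefixes.
When $G_a=\{0\}$, we take $Z_a=\{(o,\dots,o)\}$, so that $|y_a|=x_a(0)$.
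Then (iv) becomes (L3), and (i) becomes (L2) with $k=0$.

To increment coordinate $k$ in (ii), add tables $y',y''$ supported on $\{(\omega_k,\omega_0)\in\Next\}$ and $\{\omega_k=\omega_0\}$, respectively, and require
\[
  \LS_0y_a=\LS_0y',\qquad\LS_ky'=\LS_ky'',\qquad\LS_0y''=\LS_0y_{a'}.
\]
On codewords, these equations equate the entries at the following values of $(\omega_0,\omega_k)$, with all other coordinates fixed:
\[
  (o,\code u),\quad(\code{u+1},\code u),\quad(\code{u+1},\code{u+1}),\quad(o,\code{u+1}).
\]
To exchange coordinates $k$ and $l$, add tables $y',y'',y'''$ supported on $\{\omega_0=\omega_k\}$, $\{\omega_k=\omega_l\}$ and $\{\omega_l=\omega_0\}$, and require
\[
  \LS_0y_a=\LS_0y',\quad\LS_ky'=\LS_ky'',\quad\LS_ly''=\LS_ly''',\quad\LS_0y'''=\LS_0y_{a'}.
\]
The corresponding values of $(\omega_0,\omega_k,\omega_l)$ are
\[
  (o,s,t),\quad(s,s,t),\quad(s,t,t),\quad(s,t,s),\quad(o,t,s).
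\]
Thus the solutions supported on $W^{K+1}$ correspond exactly to the solutions of the normal form.

\emph{Entries outside $W^{K+1}$.}
Suppose a table occurs under $\LS_k$ in some equation, and $\omega$ is a point of its support with $\omega_{-k}\in W^K$.
In every case above $\omega_k$ is then a codeword too; for $\Next$ this is Lemma~\ref{lem:counter}(a).
Hence setting all entries outside $W^{K+1}$ to zero leaves the equations indexed by $W^K$ unchanged, and turns all others into $0=0$.
It also preserves (L3) and the output.
Therefore \eqref{eq:represent} turns every solution of the line-sum system into a solution of the normal form with the same output.
\end{proof}

\section{Reducing grid programs to unitary-equivariant LPs}\label{sec:simulation}

\subsection{The simulation theorem}

\begin{theorem}\label{thm:simulation}
Let $\cG$ be a grid program and let $n=p+q$ be sufficiently large.
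In time $\poly(n)$ one can construct a diagram program with $O(1)$ constraints and objectives $C_1,C_2$, using only permutation diagrams, such that for every $d\geq n$
\begin{equation}\label{eq:shadow}
  \sh(\FGT)=\sh(\FU)=\sh(\Fall)=\zeta_d\cdot\out_d(\cG)
\end{equation}
for some $\zeta_d>0$.
If $\cG$ is supplemented by one \emph{quadratic rule}, requiring $x_a(u)^2\leq x_{a'}(u)$ for all $u$, then the same holds with $\sh(\FGT)$ omitted.
\end{theorem}

We prove the linear case here and treat the quadratic rule in Appendix~\ref{apx:quadratic}.
Fix the line-sum system from Lemma~\ref{lem:linesum}.
Its equations compare unknown marginals with each other, whereas \eqref{eq:program} can only compare a marginal with a fixed sparse matrix.
We bridge this gap by storing each table together with its complement in a uniform background, a device also used in \cite{DO}.

\subsection{Cells and tests}

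For each $a\in[r]$ introduce two \emph{cells}, $a$ and $\bar a$.
A \emph{test} is a pair $(H,k)$ consisting of a set of cells and a direction.
We use the following tests, enumerated as $(H_j,k_j)$:
\begin{itemize}
  \item a \emph{pair test} $(\{a,\bar a\},k)$ for every $a\in[r]$ and $0\leq k\leq K$;
  \item an \emph{equation test} $(I\cup\{\bar a:a\in I'\},k)$ for every equation in (L2).
\end{itemize}
Encode a cell $c$ by a string of signs, called \emph{flags}, with $c_j=+$ if and only if $c\in H_j$.
One extra flag records whether $c$ is barred.
Distinct cells then have distinct strings, and the number of flags is $O(1)$.

Choose $g=O(\log n)$ so that each $Z_a$ can be written as a union of pieces $Z_{a,w}$ indexed by $w\in\{\pm\}^g$, with repeated or empty pieces allowed.
We call $w$ a \emph{witness}.

\subsection{Layout of the systems}

We use one block of $2h$ systems for each flag, then one such block for each witness bit, and then $K+1$ blocks $B_0,\dots,B_K$ of $b$ systems each.
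Place the blocks in this order to the left of the wall for as long as they fit.
Place all remaining blocks consecutively from system $p+1$ onwards.
If the wall is crossed, fewer than $b$ systems are skipped.
The small blocks occupy $O(h\log n)\leq b$ systems in total.
Everything therefore fits, because $(K+3)b\leq n$.

Consider paths of the following form.
Each small block adds two new columns of height $h$ to the diagram on its side, beginning with the top $2\times2$ square and continuing row by row.
Its first four systems thus form a register, which we call $F_j$ in the case of the $j$-th flag.
Each $B_k$ adds $h$ new columns of height $h$, so it is also a register.
Unused systems add boxes to the first row on their side.
Such a path is determined by its flags $c$, its witness $w$, and the tableaux $\omega$ in $B_0,\dots,B_K$.
Denote its projector by $\varepsilon_{c,w,\omega}$.

The \emph{head} consists of all systems up to the end of the last flag block.
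Let $\varepsilon_c$ be the projector of the initial path on the head with flags $c$, tensored with the identity on all later systems.
By \eqref{eq:extend}, it is a sum of Gelfand--Tsetlin projectors that includes every $\varepsilon_{c,w,\omega}$.

The endpoints of these paths do not depend on $c,w,\omega$.
Hence all $\varepsilon_{c,w,\omega}$ have the same rank $m$, and all $\varepsilon_c$ have the same rank $m'\leq d^n$.
We claim that
\begin{equation}\label{eq:ratio}
  m/m'\geq(4n)^{-n}.
\end{equation}
Indeed, $m=\dim U^\lambda$, where $\lambda^l$ and $\lambda^r$ have at most $h$ rows each and $n$ boxes in total.
Put $d'\defeq\lfloor d/2\rfloor$ and restrict to $\UU(d')\times\UU(d')$, acting on the first and last $d'$ coordinates.
The highest weight vector generates the tensor product of the module $\lambda^l$ and the dual of the module $\lambda^r$.
The hook-content formula then gives $m\geq((d'-h+1)/n)^n\geq(d/4n)^n$ for large $n$.

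\subsection{The constraints}

For a cell $c$ put
\[
  \Pi_c\defeq\prod_j\frac{I+c_j\tau_{F_j}}2,
\]
where the product runs over all flags.
Define $\Pi'_w$ in the same way on the witness registers, and put $E_\omega\defeq\prod_kE^{B_k}_{\omega_k}$.
Write each equation of the piece $Z_{a,w}$ as a difference that must vanish, and replace the contents by the corresponding elements $J^{B_k}_i$.
Let $Q_{a,w}$ be the sum of the squares of these operators.
By \eqref{eq:JM}, $Q_{a,w}$ acts on the range of $E_\omega$ as a nonnegative scalar, which is zero exactly when $\omega\in Z_{a,w}$.
Define the penalty
\begin{equation}\label{eq:penalty}
  A\defeq\Bigl(I-\sum_{\text{cells }c}\Pi_c\Bigr)+\sum_{a\in[r]}\sum_w\Pi_a\Pi'_wQ_{a,w}.
\end{equation}
Each summand is positive semidefinite.
Expanding $A$ gives $\poly(n)$ permutations, since $2^g=\poly(n)$.

For the $j$-th test, let $S_j$ consist of all systems except $F_j$ and the registers $B_l$ with $l\neq k_j$.
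Put $\eta\defeq(4n)^{-n}/\beta$.
The diagram program consists of $X\succeq0$ and
\begin{gather}
  \Tr(AX)\leq0,\label{eq:c1}\\
  \Tr_{S_j}X=\Bigl(\sum_{a\in[r]}E^{F_j}_{\bar a_j}\Bigr)\x I\qquad\text{for every test }j,\label{eq:c2}\\
  r\Tr(\Pi_{a_1}X)=\eta\Tr X,\qquad r\Tr(\Pi_{a_2}X)=\eta\Tr(\tau_{B_1}X).\label{eq:c3}
\end{gather}
Here $\bar a_j$ is the $j$-th flag of the cell $\bar a$, and $a_1,\dots,a_4$ are the designated tables.
The objectives are $C_1\defeq\Pi_{a_3}$ and $C_2\defeq\Pi_{a_4}$.
The right side of \eqref{eq:c2} is a rational combination of at most $24$ permutations, and $\eta$ has $O(n\log n)$ bits.
No coefficient depends on $d$.

Let $\mu>0$ be the dimension of the $\UU(d)$-module of shape $(2,2)$, and set $\kappa\defeq\mu d^{Kb}$.
Applying \eqref{eq:c2} to a test with $k_j=0$ gives $\Tr X=r\kappa$ and $\Tr(\tau_{B_1}X)=r\kappa/d$.
In the presence of \eqref{eq:c2}, the constraints \eqref{eq:c3} are therefore equivalent to
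\begin{equation}\label{eq:mass}
  \Tr(\Pi_{a_1}X)=\eta\kappa,\qquad\Tr(\Pi_{a_2}X)=\eta\kappa/d.
\end{equation}

\subsection{Proof of the simulation theorem}

We prove \eqref{eq:shadow} with $\zeta_d\defeq\eta\kappa$.
By Lemma~\ref{lem:linesum}, it suffices to establish the two lemmas below.

\begin{lemma}\label{lem:sound}
For every $X\in\Fall$ there is a solution of the line-sum system with $\Tr(\Pi_aX)=\eta\kappa|y_a|$ for all $a\in[r]$.
\end{lemma}

\begin{proof}
Define $\xi_c(\omega)\defeq\Tr(X\Pi_cE_\omega)\geq0$ and $y_a\defeq\xi_a/(\eta\kappa)$.
The $E_\omega$ sum to the identity, so the stated identity holds, and \eqref{eq:mass} gives (L3).
By \eqref{eq:c1}, every summand of \eqref{eq:penalty} has trace zero against $X$.
This gives (L1) and shows that $X=X\sum_c\Pi_c$.

Fix a test $j$ and write $k=k_j$.
Multiply \eqref{eq:c2} by $\frac12(I+\tau_{F_j})\prod_{l\neq k}E^{B_l}_{\omega_l}$ and take the trace.
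We obtain
\begin{equation}\label{eq:test}
  \sum_{c\in H_j}\LS_k\xi_c=\#\{a:\bar a\in H_j\}\cdot\theta_k,\qquad
  \theta_k(\omega_{-k})\defeq\mu\prod_{l\neq k}\Tr E^{B_l}_{\omega_l},
\end{equation}
where the last traces are taken on the individual registers.
The pair tests give $\LS_k\xi_{\bar a}=\theta_k-\LS_k\xi_a$.
Substituting this into an equation test cancels $\theta_k$ and leaves the corresponding equation of (L2).
\end{proof}

\begin{lemma}\label{lem:complete}
For every solution of the line-sum system that is supported on $W^{K+1}$ and bounded by $\beta$, there is $X\in\FGT$ with $\Tr(\Pi_aX)=\eta\kappa|y_a|$ for all $a\in[r]$.
\end{lemma}

\begin{proof}
Whenever $y_a(\omega)>0$, choose $w=w(a,\omega)$ with $\omega\in Z_{a,w}$.
Define
\begin{equation}\label{eq:X}
  X\defeq\frac\kappa{m'}\sum_a\varepsilon_{\bar a}
  +\frac{\eta\kappa}m\sum_{a,\omega}y_a(\omega)
  \bigl(\varepsilon_{a,w(a,\omega),\omega}-\varepsilon_{\bar a,w(a,\omega),\omega}\bigr).
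\end{equation}
This matrix has Gelfand--Tsetlin symmetry.
A subtracted projector has total coefficient at least $\kappa(1/m'-\eta\beta/m)$, which is nonnegative by \eqref{eq:ratio}.
Hence $X\succeq0$.
Lemma~\ref{lem:register}(a), applied to the initial paths on the head and to the full paths, shows that $A$ annihilates every term of \eqref{eq:X}.
It also gives $\Tr(\Pi_aX)=\eta\kappa|y_a|$.
Thus \eqref{eq:c1} and \eqref{eq:mass} hold, and it remains to check \eqref{eq:c2}.

Fix a test $j$ and write $k=k_j$.
The operator $\varepsilon_{\bar a}$ is the identity outside the head.
Its reduction to $F_j$ commutes with $\UU(d)$ and is supported on the range of $E^{F_j}_{\bar a_j}$, which is irreducible.
Schur's lemma and a comparison of traces give
\begin{equation}\label{eq:background}
  \Tr_{S_j}\Bigl(\frac\kappa{m'}\varepsilon_{\bar a}\Bigr)=E^{F_j}_{\bar a_j}\x I.
\end{equation}
So the first sum in \eqref{eq:X} already has the required marginal.

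Now apply Lemma~\ref{lem:register}(b) to the registers contained in $S_j$, one at a time.
It shows that $\Tr_{S_j}\varepsilon_{c,w,\omega}$ depends only on $c_j$ and $\omega_{-k}$.
Denote it by $Y_{c_j}(\omega_{-k})$.
For a pair test, the cells $a$ and $\bar a$ have the same $j$-th flag for every $a$, so the second sum in \eqref{eq:X} has marginal zero.
For an equation test, its marginal is
\[
  \frac{\eta\kappa}m\sum_{\omega_{-k}\in W^K}
  \Bigl(\sum_{a\in I}\LS_ky_a-\sum_{a\in I'}\LS_ky_a\Bigr)(\omega_{-k})\;
  \bigl(Y_+(\omega_{-k})-Y_-(\omega_{-k})\bigr),
\]
which vanishes by (L2).
\end{proof}

\section{Applications}\label{sec:applications}

We now derive the lower bounds.
Given $\epsilon>0$, use \eqref{eq:parameters} to choose $K$ such that $R^{K-1}\geq N^{1/2-\epsilon/2}$ for all large $n$.
Put $M\defeq R^K$, and identify $\ZZ_R^K$ with $\{0,\dots,M-1\}$ through base-$R$ expansion.
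On the guard $\{u_1=\dots=u_{k-1}=-1,\ u_k\neq-1\}$, passing from $u$ to $u+1$ increments each of the first $k$ coordinates.
Hence a linear relation between values at $u$ and at $u+1$, imposed for $0\leq u\leq M-2$, amounts to a bounded number of rules.

\subsection{The size of formulations}

\begin{theorem}\label{thm:size}
Fix $\epsilon>0$. For all $p,q$ with $n=p+q$ sufficiently large, there are short diagram programs, each with two objectives, that have the following properties for every $d\geq n$.
\begin{enumerate}[(a)]
  \item For the first, every linear formulation of $\sh(\FGT)$ has size at least $N^{1/2-\epsilon}$.
  \item For the second, every semidefinite formulation of $\sh(\FU)$ has size at least $N^{1/2-\epsilon}$.
\end{enumerate}
By Proposition~\ref{prop:upper}(a), the exponent $1/2$ is optimal in both parts.
\end{theorem}

\begin{proof}
For (a) we use the sawtooth approximation of a parabola \cite{Yarotsky,BHH}.
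Consider the grid program with output $(x(0),z(0))$, the rule $z(M-1)=0$, and for $u\leq M-2$ the rules
\[
  x(u+1)\leq2x(u),\qquad x(u+1)\leq2-2x(u),\qquad4z(u)=x(u+1)+z(u+1).
\]
Let $f_i$ be the piecewise linear interpolant of $x(1-x)$ at the multiples of $2^{-i}$.
We claim that the pairs $(x(u),z(u))$ that can be continued to the end from $u=M-1-i$ form the set
\[
  \Delta_i\defeq\{(x,z):0\leq x\leq1,\ 0\leq z\leq f_i(x)\}.
\]
This is clear for $i=0$.
For the inductive step, $x'+f_{i-1}(x')$ is increasing on $[0,1]$ because it interpolates $2x'-x'^2$.
For a given $x$, the possible values of $z$ therefore fill the interval from $0$ to $\frac14(x'+f_{i-1}(x'))$, where $x'=\min(2x,2-2x)$.
This upper endpoint is linear between consecutive multiples of $2^{-i}$ and equals $x(1-x)$ at those points.
Hence it is $f_i(x)$.

By Theorem~\ref{thm:simulation}, the shadow is a dilate of $\Delta_{M-1}$, which has $2^{M-1}+1$ vertices and as many edges.
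We finish by counting faces, as in \cite{Goemans}.
Distinct faces of the polygon pull back to distinct faces of any linear formulation.
A polyhedron with $s$ inequalities has at most $2^s$ nonempty faces, so $s\geq M$.

For (b) we use repeated squaring, as in Khachiyan's example (see \cite{PT}).
Impose
\begin{equation}\label{eq:squaring}
  x(u)^2\leq z(u)\quad\text{for all }u,\qquad x(u+1)=z(u)\quad\text{for }u\leq M-2.
\end{equation}
Let the second output array be $z$ translated by $(-1,\dots,-1)$, so that the output is $(x(0),z(M-1))$.
The set of outputs is $\{(x,z):0\leq x\leq1,\ x^{2^M}\leq z\leq1\}$.
By Lemma~\ref{lem:lmi} in Appendix~\ref{apx:lmi}, its semidefinite formulations have size at least $M$.
\end{proof}

\subsection{Dependence on the local dimension}

\begin{theorem}\label{thm:dimension}
Fix $\epsilon>0$. For all $p,q$ with $n=p+q$ sufficiently large, there are short diagram programs with the following properties for $d\geq n$.
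\begin{enumerate}[(a)]
  \item For the first, $\FGT\neq\varnothing$ if and only if $d\leq d_*$, for an integer $d_*\geq2^{N^{1/2-\epsilon}}$.
  \item For the second, $\FU\neq\varnothing$ if and only if $d\leq d_*$, for an integer $d_*\geq2^{2^{N^{1/2-\epsilon}}}$.
\end{enumerate}
By Proposition~\ref{prop:upper}(c), the exponent $1/2$ in \textup{(a)} is optimal.
\end{theorem}

\begin{proof}
For (a), impose $x(0)=1$, $2x(u+1)=x(u)$ for $u\leq M-2$, and $x(M-1)\leq1/d$.
These rules are satisfiable exactly when $d\leq2^{M-1}$.
For (b), add $2x(0)=1$ and $z(M-1)\leq1/d$ to \eqref{eq:squaring}.
The result is satisfiable exactly when $d\leq2^{2^M}$.
In both cases Theorem~\ref{thm:simulation} preserves feasibility for each $d\geq n$.
\end{proof}

In particular, the answer obtained by treating $d$ as a large symbolic parameter can be wrong at every dimension from $n$ to $2^{N^{1/2-\epsilon}}$.

\subsection{Running time}

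We encode a computation by Horn clauses, which can be expressed as linear inequalities \cite{DLR}.
The usual space-time table would lose a factor of two in the exponent.
We avoid this loss by simulating the tapes recursively, following the idea of \cite{HS,PF}.

\begin{lemma}\label{lem:machine}
Fix a deterministic multitape Turing machine.
Given an input of length at most $n^2$ on which it halts in fewer than $R^{K-1}$ steps, one can construct in time $\poly(n)$ a grid program, not involving $d$, that is feasible if and only if the machine accepts.
\end{lemma}

\begin{proof}
Put $k\defeq K-1$, and let a \emph{digit} be an element of $\{0,\dots,R-1\}$.
We use two-way infinite tapes, mark the symbol under each head, and let the machine idle after halting.

\emph{Calls.}
A \emph{call of level $j$}, for $0\leq j\leq k$, simulates the $R^j$ steps whose times begin with a given string $t$ of $k-j$ digits.
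On each tape it has a window of three blocks of $R^j$ tape squares, with the head initially in the middle block.
A call of level $j+1$ divides each window into $3R$ smaller blocks and performs $R$ rounds.
In round $s$ it passes the small block containing the head, together with its two neighbours, to the call $(t,s)$ of level $j$.
These neighbours lie inside the window, because the head has moved at most $(R-1)R^j$ squares when the round begins.

For each tape we use the following predicates, in which $\sigma$ is a possibly marked symbol and $x$ is a position inside a block, written with $j$ digits.
\begin{itemize}
  \item $\In_j(t,i,x,\sigma)$ and $\Out_j(t,i,x,\sigma)$ describe block $i\in\{0,1,2\}$ before and after the call $t$ of level $j$.
  \item $\Work_j(t,s,v,x,\sigma)$ describes the small block $v\in\{0,\dots,3R-1\}$ after $s\in\{0,\dots,R\}$ rounds of the call $t$ of level $j+1$.
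  \item $\Pos_j(t,s,v,e)$ says that at this moment the offset of block $v$ from the block containing the head, truncated to $[-2,2]$, equals $e$.
\end{itemize}
A further predicate $\St(t,\alpha)$ says that the machine is in state $\alpha$ at the $k$-digit time $t$.

\emph{Clauses.}
For $j<k$ we impose the following implications whenever their arguments are in range.
In the first and last lines $v$ is a digit.
{\small
\begin{align*}
  \In_{j+1}(t,i,(v,x),\sigma)&\Rightarrow\Work_j(t,0,iR+v,x,\sigma),\\
  \Work_j(t,s,v,x,\sigma)&\Rightarrow\Pos_j(t,s,v,0)&&(\sigma\text{ marked}),\\
  \Pos_j(t,s,v,e)&\Rightarrow\Pos_j(t,s,v+1,\min(e+1,2))&&(e\geq0),\\
  \Pos_j(t,s,v,e)&\Rightarrow\Pos_j(t,s,v-1,\max(e-1,-2))&&(e\leq0),\\
  \Pos_j(t,s,v,e)\wedge\Work_j(t,s,v,x,\sigma)&\Rightarrow\In_j((t,s),e+1,x,\sigma)&&(|e|\leq1),\\
  \Pos_j(t,s,v,e)\wedge\Out_j((t,s),e+1,x,\sigma)&\Rightarrow\Work_j(t,s+1,v,x,\sigma)&&(|e|\leq1),\\
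  \Pos_j(t,s,v,e)\wedge\Work_j(t,s,v,x,\sigma)&\Rightarrow\Work_j(t,s+1,v,x,\sigma)&&(|e|=2),\\
  \Work_j(t,R,iR+v,x,\sigma)&\Rightarrow\Out_{j+1}(t,i,(v,x),\sigma).
\end{align*}}%
At level $0$, clauses given by the transition function derive $\Out_0(t,\cdot)$ on every tape from $\St(t,\cdot)$ and the predicates $\In_0(t,\cdot)$ of all tapes.
They also derive $\St(t+1,\cdot)$ if $t<R^k-1$.
The initial state and the predicates $\In_k$ are asserted as facts, with each head at the start of its middle block.

All these implications hold for the true run.
By induction over the order in which the calls are executed, every true atom can be derived from the facts.
Replace each implication $\phi_1\wedge\dots\wedge\phi_l\Rightarrow\phi$ by $\phi_1+\dots+\phi_l-\phi\leq l-1$ and each fact by $\phi\geq1$.
Finally, require $\St(t,\mathrm{reject})\leq0$ for all $t$.
If the machine accepts, the truth values satisfy these inequalities.
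If it rejects, there is no solution in $[0,1]$, because every derivable atom is forced to equal $1$.

\emph{This is a grid program.}
Write $s$ and $v$ each as a digit plus a bounded multiple of $R$, and absorb all arguments of bounded range into the names of the arrays.
Each clause in the display then involves at most $(k-j-1)+2+j=K$ digit variables, and the remaining clauses involve at most $k$.
A constant argument, such as $s=0$, is one of these variables restricted by a guard.
Carries and range conditions give boundedly many cases, each described by a guard.
The arguments of every atom are distinct digit variables with bounded shifts.
A predicate with fewer than $K$ digits is an array that is required to be invariant under unit translations of its unused coordinates.
The input enters only through the guards of the facts, as lists of the positions of each symbol.
\end{proof}

\begin{theorem}\label{thm:time}
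Given a diagram program of length $L$ and a dimension $d\geq n$, deciding whether $\FGT\neq\varnothing$ is EXP-complete.
For every $\epsilon>0$, no deterministic multitape Turing machine decides it in time $N^{1/2-\epsilon}\poly(L)$, even for $d=n$.
The lower bound also holds for $\FU$, and for any prescribed split $n=p+q$ computable in time $\poly(n)$.
\end{theorem}

\begin{proof}
Membership in EXP follows from Proposition~\ref{prop:upper}(b).
Hardness follows from Lemma~\ref{lem:machine} and Theorem~\ref{thm:simulation}, with $n$ a suitable polynomial in the input length.

For the time bound we may assume that $\epsilon<1/2$ is rational.
By the time hierarchy theorem for multitape machines \cite{HS}, some language is decidable in fewer than $C2^\ell$ steps on inputs of length $\ell$, for a constant $C$, but not in time $O(2^{(1-\epsilon/2)\ell})$.
Given a long input, take the least $n$ with $N^{1/2-\epsilon/2}\geq C2^\ell$.
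Then $\ell\leq n^2$, $n=O(\ell)$ and $R^{K-1}\geq C2^\ell$.
Lemma~\ref{lem:machine} and Theorem~\ref{thm:simulation} produce, in time $\poly(\ell)$, a program for which each of $\FGT$ and $\FU$ is nonempty exactly when the input is accepted.
By minimality of $n$,
\[
  N^{1/2-\epsilon}\leq\poly(\ell)\,2^{\ell(1-2\epsilon)/(1-\epsilon)}\leq\poly(\ell)\,2^{(1-\epsilon)\ell}.
\]
An algorithm with the stated running time would therefore contradict the choice of the language.
\end{proof}

\appendix

\section{Simulating a quadratic rule}\label{apx:quadratic}

We complete the proof of Theorem~\ref{thm:simulation} by adding a rule $x(u)^2\leq z(u)$.
The idea is to use one $2\times2$ register as a qubit.

\subsection{The additional constraints}

Add the arrays $z+3$, $z+x$ and $2x$ to the normal form in Lemma~\ref{lem:linesum}, and renumber so that their tables are $y_1,y_2,y_3$.
Add one more small block at the beginning of the head, and call its register $F$.
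It has the value $+$ in all projectors $\varepsilon_c$ and $\varepsilon_{c,w,\omega}$.
It does not enter the $\Pi_c$, and it is traced out in \eqref{eq:c2}.

For a $2\times2$ matrix $P$, let $\widehat P\in\CC\Sym_F$ act as $P$ in the module $(2,2)$ and as zero in the other irreducible modules.
In the basis $\ket+,\ket-$, the transpositions $(1\;2)$ and $(2\;3)$ act as
\[
  \sigma=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad
  \sigma'=\frac12\begin{pmatrix}-1&\sqrt3\\\sqrt3&1\end{pmatrix}.
\]
Assign a rank-one projector $P_c$ to every cell $c\neq1$ by
\[
  P_{\bar2}\defeq\frac{I-\sigma}2,\qquad P_3\defeq\frac{I+\sigma'}2,\qquad P_{\bar3}\defeq\frac{I-\sigma'}2,
\]
and $P_c\defeq(I+\sigma)/2$ otherwise.
Each $\widehat P_c$ has rational coefficients, since it is the central idempotent of $(2,2)$ times $(1\pm\tau)/2$ for a transposition $\tau$.
For a solution of the line-sum system, define
\begin{equation}\label{eq:rho}
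  \rho\defeq(\LS_0y_1)P_{\bar1}-\sum_{a\neq1}(\LS_0y_a)(P_a-P_{\bar a}).
\end{equation}
This is a matrix-valued function of $\omega_{-0}$ with trace $\LS_0y_1$.
At the codewords representing $u$, its value is
\begin{equation}\label{eq:rho value}
  (z+3)\frac{I+\sigma}2-(z+x)\sigma-2x\sigma'
  =\begin{pmatrix}3&-\sqrt3\,x\\-\sqrt3\,x&z\end{pmatrix},
\end{equation}
where $x=x(u)$ and $z=z(u)$.
This matrix is positive semidefinite exactly when $x^2\leq z$.

Let $S$ consist of all systems except $F,B_1,\dots,B_K$.
We add the constraints
\begin{equation}\label{eq:c4}
  \Tr\Bigl(X\sum_{c\neq1}\Pi_c(I-\widehat P_c)\Bigr)\leq0,\qquad
  \Tr_SX=\Bigl(\sum_a\widehat P_{\bar a}\Bigr)\x I.
\end{equation}

\subsection{Every feasible matrix obeys the rule}

Let $X\in\Fall$ and take the tables from Lemma~\ref{lem:sound}.
Define positive semidefinite $2\times2$ matrices $\rho_c(\omega_{-0})$ by
\[
  \Tr\bigl(\rho_c(\omega_{-0})P\bigr)=\Tr\Bigl(X\,\Pi_c\widehat P\prod_{l\geq1}E^{B_l}_{\omega_l}\Bigr)\qquad\text{for all }P.
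\]
For $c\neq1$, the first constraint in \eqref{eq:c4} gives $X\Pi_c=X\Pi_c\widehat P_c$.
Since $P_c$ has rank one, it follows that $\rho_c=(\LS_0\xi_c)P_c$.
The second constraint gives $\sum_c\rho_c=\theta_0\sum_aP_{\bar a}$.
Substituting the pair tests $\LS_0\xi_{\bar a}=\theta_0-\LS_0\xi_a$ yields $\rho_1=\eta\kappa\rho$, with $\rho$ as in \eqref{eq:rho}.
Hence \eqref{eq:rho value} is positive semidefinite for every $u$.

\subsection{Every solution lifts to an equivariant matrix}

Let $e_{st}\defeq\widehat{\ket s\bra t}$ for $s,t\in\{\pm\}$.
For operators $Y$ with $Y=e_{++}Ye_{++}$, define
\[
  \Gamma_P(Y)\defeq\sum_{s,t}P_{st}\,e_{s+}Ye_{+t}.
\]
This expression is linear in $P$, and $\Gamma_P$ is a positive map when $P\succeq0$.
It preserves unitary equivariance and commutes with partial traces over systems outside $F$.
Moreover,
\[
  \Tr_F\Gamma_P(Y)=(\Tr P)\Tr_FY,\qquad\Gamma_P(e_{++}\x I)=\widehat P\x I.
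\]

Start from a solution of the grid program that obeys the quadratic rule, and form $X$ as in \eqref{eq:X}.
Apply $\Gamma_{P_c}$ to the part of $X$ with flags $c$, for each $c\neq1$.
In the part with flags $1$, replace each term $y_1(\omega)\varepsilon_{1,w,\omega}$ by $\Gamma_{\rho(\omega_{-0})}(\varepsilon_{1,w,\omega})$.
Call the result $X'$.
It is unitary-equivariant, and it is positive semidefinite by \eqref{eq:rho value}.
Since $\Tr_FX'=\Tr_FX$, the objectives and the constraints \eqref{eq:c1}--\eqref{eq:c3} are unaffected.
The first constraint in \eqref{eq:c4} holds by construction.

For the second, the argument for \eqref{eq:background} shows that the terms coming from the first sum in \eqref{eq:X} contribute $\sum_a\widehat P_{\bar a}\x I$ to $\Tr_SX'$.
By Lemma~\ref{lem:register}(b), $\Tr_S\varepsilon_{c,w,\omega}$ is an operator $Y(\omega_{-0})$ that depends only on $\omega_{-0}$.
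The remaining terms therefore contribute $\frac{\eta\kappa}m\sum_{\omega_{-0}}\Gamma_{P(\omega_{-0})}(Y(\omega_{-0}))$, where
\[
  P=\rho-(\LS_0y_1)P_{\bar1}+\sum_{a\neq1}(\LS_0y_a)(P_a-P_{\bar a})=0.
\]
Thus $X'\in\FU$, and the proof of Theorem~\ref{thm:simulation} is complete.\qed

\section{Semidefinite formulations of a high power}\label{apx:lmi}

The following lemma is a consequence of Sturm's error bound \cite{Sturm}.
We include the argument for the version of that bound that we need.

\begin{lemma}\label{lem:lmi}
Every semidefinite formulation of $\Delta\defeq\{(x,z):0\leq x\leq1,\ x^{2^M}\leq z\leq1\}$ has size at least $M$.
\end{lemma}

\begin{proof}
\emph{A smallest formulation can be taken bounded.}
Take a formulation of minimal size $s$, and restrict its variables to the affine hull of its feasible set.
The kernel of the matrix at a relative interior point is then common to all matrices in the family.
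By minimality of $s$, this kernel is zero.
Since $\Delta$ is bounded, the projection is constant along any direction in which the matrix is constant.
We may therefore regard the formulation as an affine space $\cL$ of Hermitian $s\times s$ matrices that contains a positive definite matrix, together with an affine map $\pi\colon\cL\to\RR^2$.
Write $\cL_+$ for the positive semidefinite elements of $\cL$.

If $\cL_+$ were unbounded, it would have a recession direction $Z\succeq0$ with $Z\neq0$, and $\pi$ would be constant along $Z$.
Suppose the compression of $Y\in\cL$ to $\ker Z$ is positive definite.
Then $Y+tZ\succeq0$ for large $t$, so $\pi(Y)\in\Delta$.
Mixing with a positive definite element of $\cL$, and using that $\Delta$ is closed, extends this conclusion to positive semidefinite compressions.
Compression to $\ker Z$ would thus give a smaller formulation.
Hence $\cL_+$ is bounded.

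\emph{The error bound.}
Let $\cL'$ be any affine space of Hermitian $s\times s$ matrices with $\cL'_+\neq\varnothing$.
We claim that, for $Y\succeq0$ in a bounded set and $\delta\defeq\dist(Y,\cL')$,
\begin{equation}\label{eq:sturm}
  \dist(Y,\cL'_+)=O\bigl(\delta^{2^{-s}}\bigr).
\end{equation}
We use induction on $s$, the case $s=0$ being trivial.
If $\cL'$ contains a positive definite matrix, project $Y$ onto $\cL'$ and mix in that matrix with weight $O(\delta)$.
This gives a point of $\cL'_+$ at distance $O(\delta)$.

Otherwise, separating $\cL'$ from the positive definite cone gives a nonzero $Z\succeq0$ such that $\Tr(ZY')=0$ for all $Y'\in\cL'$.
Then $\Tr(ZY)=O(\delta)$.
Since $Y$ is bounded and positive semidefinite, it lies within $O(\sqrt\delta)$ of its compression $Y_1$ to $\ker Z$.
Let $\cL''$ consist of the elements of $\cL'$ supported on $\ker Z$.
It contains $\cL'_+$, so it is a nonempty intersection of two affine spaces, one of which contains $Y_1$.
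Consequently $\dist(Y_1,\cL'')=O(\dist(Y_1,\cL'))=O(\sqrt\delta)$.
The induction hypothesis on $\ker Z$ now gives \eqref{eq:sturm}.

\emph{Conclusion.}
Let $\cL'\subset\cL$ be the hyperplane on which the second coordinate of $\pi$ vanishes.
Then $\pi(\cL'_+)=\{(0,0)\}$.
For $0<x\leq1$ choose $Y_x\in\cL_+$ with $\pi(Y_x)=(x,x^{2^M})$.
Its distance from $\cL'$ is $O(x^{2^M})$.
Since $\pi$ is Lipschitz, \eqref{eq:sturm} gives $x=O(x^{2^{M-s}})$.
Letting $x\to0$ shows that $s\geq M$.
\end{proof}

\end{document}
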